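\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Lossless Transformations between High-Probability and In-Expectation Guarantees: Distribution-Free Learning Has a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning guarantee can bound the excess risk on average or with probability $1-\delta$. The known general transformations between the two lose a multiplicative factor in the sample size or in the accuracy. We show that, to first order, no loss is necessary. In every distribution-free problem with a bounded loss, realizable or agnostic, a learner with one type of guarantee can be turned into a learner with the other. The price is an arbitrarily small slack in the accuracy, a factor $1+\eta$ in the sample size, and an additive term that does not depend on the hypothesis class. It is even enough that the given learner succeeds with a small probability. Learning a large class therefore has a sharp threshold, at which the optimal success probability jumps from almost zero to almost one. In the realizable case, for small $\delta$, the additive term is $\eps^{-1}(\ln\frac1\delta)^{O(\eta^{-1}\ln\eta^{-1})}$, and we prove that this exponent is optimal up to a constant factor.
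\end{abstract}

\section{Introduction}
The excess risk of a trained model is a random variable, and learning theory controls either its expectation or its quantiles. \citet{mey} asks how one kind of statement translates into the other. He gives transformations in both directions and points out that they are not lossless. If the learner is kept fixed, a loss is unavoidable: there are learners with an optimal expected error for which Markov's inequality is essentially tight \citep{oig}. This leaves the question for the learning problem itself. If $n$ examples suffice in-expectation, how many does a possibly different learner need for the same accuracy with high probability?

The classical answer is to train on independent samples and to validate, which multiplies $n$ by a factor of order at least $\ln\frac1\delta$ \citep{hklw}. \citet{acsz} and \citet{dky} make the cost of confidence additive, in the realizable and the agnostic case respectively, but they start from a leave-one-out bound that holds on every sample. The known general reductions to such a bound lose a constant factor in the realizable case and a factor $\frac1\eps$ in the agnostic case \citep{asilis}. For binary classification the optimal high-probability rates are known up to constant factors \citep{hanneke,mqz}. To our knowledge it has remained open, even for binary classification, whether a given large class can need twice as many examples at confidence $0.99$ as at confidence $0.01$.

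We show that it cannot, once an arbitrarily small slack in the accuracy is allowed. Let $\bar m(\eps)$ and $m(\eps,\delta)$ be the in-expectation and high-probability sample complexities. For every realizable problem with a loss in $[0,1]$ we prove
\begin{align}
m((1+\eta)\eps,\delta)&\le(1+\eta)\,\bar m(\eps)+\frac1\eps\Big(\frac{\ln(1/\delta)}{\eta}\Big)^{C\ln(1/\eta)/\eta},\label{eq:intro1}\\
\bar m((1+\eta)\eps)&\le(1+\eta)\,m(\eps,1-\beta)+\frac1\eps\Big(\frac{1}{\beta\eta}\Big)^{C\ln(1/\eta)/\eta},\label{eq:intro2}
\end{align}
where $C$ is an absolute constant. Similar inequalities hold in the agnostic case (Theorems \ref{thm:toexp} and \ref{thm:tohp}). The additive terms do not depend on the class. For a class that needs $n\to\infty$ examples, all failure probabilities between $\exp(-n^{o(1)})$ and $1-n^{-o(1)}$ thus have the same cost to first order, namely the in-expectation cost (Corollary \ref{cor:sharp}). Theorem \ref{thm:lower} shows that the exponent in \eqref{eq:intro1} has the right order, and that a constant factor can be lost at $\delta=\exp(-n^{\zeta})$ for every fixed $\zeta>0$. These are statements about sample size. The transformations call the given learner a very large number of times.

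Our starting point is the principle that a coarse threshold on the discrete cube is caused by a few coordinates \citep{kkl,friedgut}. A distribution-free learner cannot rely on a few points of a population, because it must also succeed on the population without them. We need this principle for functions that are not monotone, and with a count of the successful subsamples. The closest results we know are the robust threshold theorems of \citet{lifshitz}, which are qualitative. Theorem \ref{thm:cube} provides the polynomial dependence on $\ln\frac1\delta$ that \eqref{eq:intro1} requires. Its proof draws on the study of minimizers of log-Sobolev functionals \citep{rothaus} and on the idea of applying a log-Sobolev inequality one coordinate at a time \citep{fs}.

\section{Preliminaries}
Let $\mathcal F$ be a class of predictors $f:\mathcal X\to\mathcal Y$ and let $l:\mathcal Y\times\mathcal Y\to[0,1]$ be a loss. For an example $Z=(x,y)$ we write $l(f,Z)=l(f(x),y)$. Under a distribution $P$ on $\mathcal X\times\mathcal Y$ the risk is $R_P(f)=\E_{Z\sim P}[l(f,Z)]$. We put $R_P^*=\inf_{f\in\mathcal F}R_P(f)$ and call $X_f=R_P(f)-R_P^*$ the excess risk. A learner maps an i.i.d.\ $n$-sample to a predictor $f_n$. It may be randomized, and $f_n$ need not lie in $\mathcal F$. All maps are assumed to be measurable.

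A learning problem also specifies a family $\mathcal P$ of distributions. We assume throughout that it is \emph{distribution-free}, in the following sense: for every $P\in\mathcal P$, the empirical distribution of an i.i.d.\ sample from $P$, of any size, almost surely belongs to $\mathcal P$. This covers the \emph{agnostic} case, where $\mathcal P$ contains all distributions. It also covers the \emph{realizable} case, where $l(y,y)=0$ and $\mathcal P$ consists of the distributions with $y=f(x)$ almost surely for some $f\in\mathcal F$.

The letter $C$ denotes absolute constants, and $[N]=\{1,\dots,N\}$. We use Chernoff's bounds in the following form. If $W$ is a sum of independent $[0,1]$-valued variables and $0\le t<t'$, then
\begin{equation}\label{eq:chernoff}
\Pr(W\ge t')\le e^{-(t'-t)^2/(2t')}\ \text{ if }\E W\le t,\qquad
\Pr(W\le t)\le e^{-(t'-t)^2/(2t')}\ \text{ if }\E W\ge t'.
\end{equation}

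\subsection{The Two Sample Complexities}
Let $m(\eps,\delta)$ be the least $n$ for which some learner satisfies $\Pr(X_{f_n}>\eps)\le\delta$ for all $P\in\mathcal P$. Let $\bar m(\eps)$ be the least $n$ for which some learner satisfies $\E[X_{f_n}]\le\eps$ for all $P\in\mathcal P$. We measure the slack in the accuracy in units of
\[
v=\eps+\sup_{P\in\mathcal P}R^*_P .
\]
Thus $v=\eps$ in the realizable case, and $\eps\le v\le2$ whenever $\eps\le1$.

\paragraph{Two Simple Examples}
Some slack is necessary. For realizable learning of all binary labelings of $d$ points, guessing gives $\bar m(\frac12)=0$. A random labeling under the uniform distribution shows that $m(\frac12,\frac14)=\Omega(\sqrt d)$.

The assumption on $\mathcal P$ cannot be dropped either. Fix a marginal that gives mass $\frac1n$ to one special point and is otherwise uniform on a huge set with arbitrary binary labels. Let the response at the special point list all these labels. Then $\bar m(0.1)=O(n)$, whereas $m(0.4,\delta)=\Omega(n\ln\frac1\delta)$.

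\section{Low-Probability Implies High-Probability}
Both transformations come from one procedure. We run the given learner on many random subsamples, each containing almost all of the data, and validate the results. The runs are strongly dependent, and the task is to show that one of them nevertheless succeeds.

\paragraph{A Threshold Theorem for Random Subsets}
In the next statement $[N]$ plays the role of a population, $T$ of the sample, $S$ of a subsample, and $g$ of the success probability of the learner. Note that $K$ does not depend on $N$.

\begin{theorem}\label{thm:cube}
Let $\eta,\gamma\in(0,\frac12]$, $L\ge1$ and $0<p<q=(1+\eta)p\le\frac12$. For a sufficiently large absolute constant $C$ put
\[
K=\Big(\frac{L}{\eta\gamma p}\Big)^{C\ln(1/p)/\eta}.
\]
Let $T$ contain each element of $[N]$ independently with probability $q$, and let $S$ keep each element of $T$ independently with probability $p/q$. Assume that $g:2^{[N]}\to[0,1]$ satisfies
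\[
\E[g(S\setminus J)]\ge\gamma\qquad\text{for every fixed }J\subseteq[N]\text{ with }|J|\le K .
\]
Then $G(T)=\E[g(S)\mid T]$ satisfies $\E[\exp(-e^KG(T))]\le e^{-L}$.
\end{theorem}

\begin{proof}
Put $h(T)=\exp(-e^KG(T))\in(0,1]$ and suppose that $\E h(T)>e^{-L}$. We will find a small set $J$ such that $\E[h(T)\mid S\setminus J]$ is rarely tiny, and this will contradict the assumption on $g$. Set
\[
\alpha=\frac1{8\ln(e/p)},\quad
\rho=\frac4\eta\ln\frac{16L}{\alpha\eta\gamma^2},\quad
M=24\rho,\quad
\lambda_*=\frac{\alpha p^2}{M^2}e^{-M/\alpha},\quad
K_0=\frac{9L}{\eta\lambda_*}.
\]
We choose $C$ so large that $K\ge10K_0/(\eta\gamma)$.

\medskip\noindent\emph{Step 1: Potential, energy and entropy.}
In this proof $x,y$ denote subsets of a set $I\subseteq[N]$. We write $x+i=x\cup\{i\}$, and $x\sim y$ if the sets differ in exactly one element. Let $z_0=p/(1-p)$ and $z_2=q/(1-q)$. Then $\ln(z_2/z_0)\ge\eta/2$, and every $z\in[z_0,z_2]$ lies in $[p,1]$. With independent uniform $U_i\in[0,1]$ put $S_z=\{i:U_i\le z/(1+z)\}$. We may take $S=S_{z_0}$ and $T=S_{z_2}$. The law of $S_z\cap I$ is $\mu_z(x)=z^{|x|}(1+z)^{-|I|}$. Define
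\[
h_z^I(x)=\E[h(T)\mid S_z\cap I=x],\qquad V=V_z^I=-\ln h^I_z\ge0 .
\]
As $z$ increases, each missing element enters $S_z$ at rate $1/(1+z)$. The backward equation is therefore $(1+z)\partial_zh_z^I(x)=-\sum_{i\in I\setminus x}(h_z^I(x+i)-h_z^I(x))$. With $\nabla_iV(x)=V(x+i)-V(x)$ it reads
\begin{equation}\label{eq:back}
(1+z)\,\partial_zV(x)=\sum_{i\in I\setminus x}\big(e^{-\nabla_iV(x)}-1\big).
\end{equation}
For $\psi:2^I\to[0,\infty)$ with $\sum_x\psi(x)^2=1$ let
\[
Q_i(\psi)=\sum_{x\not\ni i}\big(\psi(x+i)-\sqrt z\,\psi(x)\big)^2,\qquad
Q=\sum_{i\in I}Q_i,\qquad
D(\psi)=\sum_x\psi(x)^2\ln\frac{\psi(x)^2}{\mu_z(x)}\ge0 .
\]
When $\psi>0$ and $i$ is understood, we write for $x\not\ni i$
\[
s(x)=\frac{\psi(x+i)}{\sqrt z\,\psi(x)},\qquad
\langle w\rangle_i=\sum_{x\not\ni i}\psi(x)^2w(x),\qquad\text{so that}\quad Q_i=z\langle(1-s)^2\rangle_i .
\]

For $|I|=1$ the two-point log-Sobolev inequality \citep[Theorem A.2]{dsc} states that $D\le\frac{\ln(1/z)}{1-z}Q$, where the factor is read as $1$ at $z=1$. The factor is at most $\ln(e/z)\le1/(8\alpha)$. For general $I$ and $i\in I$ define the marginal $\bar\psi(x)=(\psi(x)^2+\psi(x+i)^2)^{1/2}$ on subsets of $I\setminus\{i\}$. Then
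\begin{equation}\label{eq:marg}
Q(\bar\psi)\le Q(\psi)-Q_i(\psi),\qquad \alpha\big(D(\psi)-D(\bar\psi)\big)\le\tfrac18Q_i(\psi).
\end{equation}
The first inequality is the triangle inequality in $\mathbb R^2$, applied to each term of $Q_j$ for $j\ne i$. The second follows from the chain rule for relative entropy and the two-point inequality. Removing all coordinates in turn gives $\alpha D\le Q/8$.

\medskip\noindent\emph{Step 2: A variational problem and its initial value.}
First take $I=[N]$ and $\psi_z^2=\mu_zh^I_z/\E h(T)$. For this choice $D+\sum\psi_z^2V=-\ln\E h(T)\le L$, so both summands lie in $[0,L]$. Let $\omega(r)=r\ln r-r+1$, and recall that $(\sqrt r-1)^2\le\omega(r)\le(r-1)^2$. Since $s(x)^2=h_z^I(x+i)/h_z^I(x)$, the jump rates and the backward equation give
\[
z\frac{d}{dz}D(\psi_z)=\frac z{1+z}\sum_i\langle\omega(s^2)\rangle_i\ge\frac12Q(\psi_z).
\]
The interval $[\sqrt{z_0z_2},z_2]$ has logarithmic length at least $\eta/4$. It therefore contains a point $z_1$ with $Q(\psi_{z_1})\le8L/\eta$. For $z\in[z_0,z_1]$ put $\lambda=\lambda_z=\lambda_*(z/z_1)^\rho$ and
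\[
F_z(I,\psi)=Q(\psi)-\alpha D(\psi)+\lambda_z\Big(\sum_x\psi(x)^2V_z^I(x)+N-|I|\Big),\qquad
\Phi(z)=\min_{I,\psi}F_z(I,\psi).
\]
The minimum exists by compactness. Since $\lambda_*\le1$, we have
\begin{equation}\label{eq:start}
\Phi(z_1)\le9L/\eta,\qquad \ln(z_1/z_0)\ge\eta/4 .
\end{equation}

\medskip\noindent\emph{Step 3: Properties of a minimizer.}
Fix $z$ and a minimizer $(I,\psi)$. We have $Q(\psi)=\sum_x\psi(x)H\psi(x)$ for the symmetric operator
\[
H\psi(x)=\big(|x|+z|I\setminus x|\big)\psi(x)-\sqrt z\sum_{y\sim x}\psi(y).
\]
The function $\psi$ is positive. Otherwise there are $x\sim y$ with $\psi(x)=0<\psi(y)$. Raising $\psi(x)$ to $t$ and normalizing then changes $F_z$ by at most $-2t\sqrt z\,\psi(y)+O(t^2\ln\frac1t)$, which is negative for small $t$. Hence the Lagrange condition holds:
\begin{equation}\label{eq:EL}
\frac{H\psi}{\psi}-\alpha\ln\frac{\psi^2}{\mu_z}+\lambda V\quad\text{is constant on }2^I .
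\end{equation}
Let $\mathcal E(\varphi)=\sqrt z\sum_{\{x\sim y\}}\psi(x)\psi(y)(\varphi(x)-\varphi(y))^2$, where the sum is over unordered pairs. Expanding the squares shows that $Q(\psi\varphi)=\sum\varphi^2\psi H\psi+\mathcal E(\varphi)$. If $\varphi\ge0$ and $\sum\psi^2\varphi^2=1$, then \eqref{eq:EL} yields
\[
0\le F_z(I,\psi\varphi)-F_z(I,\psi)=\mathcal E(\varphi)-\alpha\sum\psi^2\varphi^2\ln\varphi^2 .
\]
So the measure $\psi^2$ satisfies a log-Sobolev inequality of its own. By Jensen's inequality and homogeneity, every $\varphi\ge0$ whose support has $\psi^2$-measure at most $e^{-M/\alpha}$ satisfies
\begin{equation}\label{eq:sse}
\mathcal E(\varphi)\ge M\sum\psi^2\varphi^2 .
\end{equation}
Finally we compare $(I,\psi)$ with $(I\setminus\{i\},\bar\psi)$. Both states of coordinate $i$ have probability at least $p$, so $h_z^{I\setminus\{i\}}(x\setminus\{i\})\ge p\,h_z^I(x)$. Minimality and \eqref{eq:marg} give $0\le-\frac78Q_i+\lambda\ln(e/p)$. Hence
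\begin{equation}\label{eq:small}
\langle(1-s)^2\rangle_i=\frac{Q_i}z\le\frac{\lambda_*}{\alpha p}\le\frac{e^{-M/\alpha}}{M^2}\qquad\text{for all }i\in I .
\end{equation}

\medskip\noindent\emph{Step 4: The differential inequality $z\Phi'\ge\rho\Phi$.}
The derivative $\partial_zF_z(I,\psi)$ is bounded uniformly in $z,I,\psi$, so $\Phi$ is Lipschitz. At an interior point where $\Phi$ is differentiable, $\Phi'(z)=\partial_zF_z(I,\psi)$ for any minimizer. With $\psi$ held fixed we have $\partial_zQ_i=\langle1-s\rangle_i$. Using $\langle1+zs^2\rangle_i=1$ we also get $(1+z)\partial_zD=\sum_i\langle1-s^2\rangle_i$. Together with \eqref{eq:back} this gives
\begin{align*}
z\Phi'(z)&=\rho\lambda\Big(\sum\psi^2V+N-|I|\Big)+\frac z{1+z}\sum_{i\in I}\Gamma_i,\\
\Gamma_i&=\big\langle(1+z)(1-s)-\alpha(1-s^2)+\lambda(e^{-\nabla_iV}-1)\big\rangle_i .
\end{align*}
As $z\le1$ and $D\ge0$, it suffices to prove for each $i\in I$ that
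\begin{equation}\label{eq:goal}
\Gamma_i\ge2\rho\langle(1-s)^2\rangle_i .
\end{equation}
Subtracting \eqref{eq:EL} at $x$ from \eqref{eq:EL} at $x+i$ and multiplying by $s(x)$, we obtain
\begin{equation}\label{eq:grad}
-\lambda s(x)\nabla_iV(x)=B(s(x))+\sqrt z\sum_{y\sim x,\ y\not\ni i}\frac{\psi(y)}{\psi(x)}\big(s(x)-s(y)\big),
\end{equation}
where $B(s)=(s-1)(1+zs)-2\alpha s\ln s$. We test this identity against the increasing, non-negative function
\[
\chi(s)=\begin{cases}\frac12s+\frac12\big(1-M(1-s)\big)_+,&s\le1,\\[2pt] 1+\frac Mp\big(1-\frac1s\big),&s\ge1.\end{cases}
\]
For $r\ge0$ and real $t$ we have $e^t-1\ge rt-\omega(r)\ge rt-(r-1)^2$. Apply this with $t=-\nabla_iV$ and $r=s\chi(s)$, insert \eqref{eq:grad}, and combine the terms $(x,y)$ and $(y,x)$. The result is
\begin{equation}\label{eq:bochner}
\Gamma_i\ge\big\langle A(s)-\lambda(s\chi(s)-1)^2+(\chi(s)-1)B(s)\big\rangle_i+\Sigma,
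\end{equation}
where
\begin{align*}
A(s)&=(1+z)(1-s)-\alpha(1-s^2)+B(s)=z(1-s)^2-\alpha(1-s^2+2s\ln s),\\
\Sigma&=\sqrt z\sum_{\{x\sim y\},\ i\notin x\cup y}\psi(x)\psi(y)\big(\chi(s(x))-\chi(s(y))\big)\big(s(x)-s(y)\big).
\end{align*}
Split $|1-s|=\varphi+w$, where $\varphi=(1-\frac1M-s)_+$. Thus $w=\min\{1-s,\frac1M\}$ for $s\le1$, and $w=s-1$ for $s\ge1$. We now bound the terms of \eqref{eq:bochner}.

(a) From $\ln s\le s-1$ we get $A(s)\ge-\alpha(1-s)^2$. Moreover $|s\chi(s)-1|\le\frac{2M}p|1-s|$ and $\lambda\le\alpha p^2/M^2$. Hence
\[
A(s)-\lambda(s\chi(s)-1)^2\ge-5\alpha(1-s)^2\ge-(1-s)^2 .
\]

(b) For $s\ne1$ we have $\frac{s\ln s}{s-1}\le1+(\ln s)_+\le\ln(e/p)+zs$, and therefore $\frac{B(s)}{s-1}\ge\frac12(1+zs)$. For $s\le1$ we have $1-\chi(s)\ge\frac M2w$. For $s\ge1$ we have $(\chi(s)-1)zs\ge Mw$, because $z\ge p$. In both cases
\[
(\chi(s)-1)B(s)\ge\tfrac M4w^2 .
\]

(c) As a function of $s$, $\varphi$ is non-increasing and $1$-Lipschitz, and $\chi+\frac12\varphi$ is non-decreasing. Hence $(\chi(s)-\chi(s'))(s-s')\ge\frac12(\varphi(s)-\varphi(s'))^2$. Regard $\varphi$ as a function of $x$ and extend it by zero to the sets containing $i$. The pairs $\{x,x+i\}$ contribute $z\langle s\varphi^2\rangle_i\le\langle\varphi^2\rangle_i$ to $\mathcal E(\varphi)$. On the support of $\varphi$ we have $1-s>\frac1M$, so by \eqref{eq:small} the support has $\psi^2$-measure at most $e^{-M/\alpha}$. Now \eqref{eq:sse} gives
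\[
\Sigma\ge\tfrac12\big(\mathcal E(\varphi)-\langle\varphi^2\rangle_i\big)\ge\tfrac M4\langle\varphi^2\rangle_i .
\]

Since $w^2+\varphi^2\ge\frac12(1-s)^2$, the three estimates give $\Gamma_i\ge(\frac M8-1)\langle(1-s)^2\rangle_i$. This implies \eqref{eq:goal}, as $M=24\rho$ and $\rho\ge1$.

\medskip\noindent\emph{Step 5: The contradiction.}
Integrating the differential inequality yields $\Phi(z_0)\le(z_0/z_1)^\rho\,\Phi(z_1)$. Let $(I,\psi)$ be a minimizer at $z_0$ and put $J=[N]\setminus I$. Since $Q-\alpha D\ge7\alpha D\ge0$, we get from \eqref{eq:start}
\[
\sum\psi^2V+|J|\le K_0,\qquad D(\psi)\le\frac{9L}{7\alpha\eta}e^{-\rho\eta/4}\le\frac{\gamma^2}8 .
\]
By Markov's inequality the set $\{V>4K_0/\gamma\}$ has $\psi^2$-measure at most $\gamma/4$. By Pinsker's inequality it has measure at most $\gamma/2$ under $\mu_{z_0}$, which is the law of $S\setminus J$. The assumption on $g$ therefore gives
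\[
\E[g(S\setminus J)h(T)]=\E\big[g(S\setminus J)e^{-V(S\setminus J)}\big]\ge\frac\gamma2e^{-4K_0/\gamma}.
\]
Given $T$ and $S\setminus J$, the event $S\cap J=\emptyset$ has probability at least $(1-p/q)^{|J|}\ge(\eta/2)^{K_0}$. Hence
\[
\E[g(S)h(T)]\ge\Big(\frac\eta2\Big)^{K_0}\frac\gamma2e^{-4K_0/\gamma}\ge e^{-8K_0/(\eta\gamma)}>e^{-K}.
\]
But $\E[g(S)h(T)]=\E[G(T)\exp(-e^KG(T))]\le e^{-K}$, a contradiction.
\end{proof}

\paragraph{Boosting the Confidence}
We now apply Theorem \ref{thm:cube} to a population that exists only in the analysis.

\begin{theorem}\label{thm:boost}
For every distribution-free problem, all $\eps>0$ and all $\beta,\delta,\eta,\xi\in(0,\frac12]$,
\[
m(\eps+\xi v,\delta)\le(1+\eta)\,m(\eps,1-\beta)+\frac1v\Big(\frac{\ln(1/\delta)}{\beta\eta\xi}\Big)^{C\ln(1/\xi)/\eta}.
\]
\end{theorem}

\begin{proof}
The claim is trivial for $\eps\ge1$, so let $\eps<1$ and thus $v\le2$. Dividing $\eta$ and $\xi$ by $10$ only affects $C$. We may therefore assume $\eta,\xi\le\frac1{20}$ and prove the claim with accuracy $\eps+9\xi v$ and leading factor $1+3\eta$.

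Let $\mathcal A$ be a learner that uses $n$ examples and reaches accuracy $\eps$ with probability at least $\beta$, for every distribution in $\mathcal P$. Take $K$ from Theorem \ref{thm:cube} with $p=\xi$, $\gamma=\beta/4$ and $L=\ln(4/\delta)$. Then $e^{-K}\le\min\{\beta/4,\delta/8\}$. Put
\[
N=\Big\lceil\frac np+\frac{12K}{\eta^2\xi^2v}\Big\rceil,\qquad k=\Big\lceil\frac{12K}{\xi^2v}\Big\rceil,\qquad\theta=-\ln(1-p)\ge p .
\]

Given examples $(Z_i)_{i\in S}$, a \emph{trial on $S$} does the following. It lists each $Z_i$ an independent number of times, with the Poisson$(\theta)$ law conditioned on being positive. It shuffles the list and runs $\mathcal A$ on the first $n$ entries. If the list is too short, it returns a fixed output of $\mathcal A$. Call the result $f_S$.

The new learner draws $T\subseteq[N]$ as in Theorem \ref{thm:cube} and gives up if $|T|>(1+\eta)qN$. Otherwise it assigns a training example $Z_i$ to every $i\in T$. It then repeats independently $\lceil e^K\rceil$ times: thin $T$ to a set $S$ as in Theorem \ref{thm:cube}, and perform a trial on $S$. Among the results it returns one with the smallest average loss on $k$ fresh examples. The number of examples is at most
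\[
(1+\eta)^2pN+k\le(1+3\eta)n+\frac{CK}{\eta^2\xi^2v},
\]
which has the required form.

Fix $P\in\mathcal P$. For the analysis we draw all of $\mathbf Z=(Z_1,\dots,Z_N)$ from $P$, independently of $T$, and run the trials even if the learner gives up. Let $b=R_P^*+\eps\le v$ and let $\widehat R$ be the average loss on $\mathbf Z$. Call $f$ \emph{good} if $R_P(f)\le b+7\xi v$. Call it \emph{deceptive} if it is not good and $\widehat R(f)\le b+3\xi v$.

By \eqref{eq:chernoff}, $|S|\le2\xi N$ except with probability $e^{-3K}$. Given $S$ and $f_S$, the examples outside $S$ are i.i.d.\ from $P$. If $|S|\le2\xi N$ and $f_S$ is not good, their total loss has expectation at least $(1-2\xi)N(b+7\xi v)\ge N(b+4\xi v)$. Another application of \eqref{eq:chernoff} shows that $f_S$ is deceptive with probability at most $2e^{-3K}$ in total. Fix $f^*\in\mathcal F$ with $R_P(f^*)\le R_P^*+\xi v$. By Markov's inequality and \eqref{eq:chernoff}, with probability at least $1-3e^{-K}$ the population satisfies
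\begin{equation}\label{eq:pop}
\Pr(f_S\text{ is deceptive}\mid\mathbf Z)\le e^{-2K},\qquad\widehat R(f^*)\le R_P^*+2\xi v .
\end{equation}
Almost surely, the empirical distribution of every non-empty subfamily of $\mathbf Z$ also lies in $\mathcal P$. We fix a population with these properties and verify the assumption of Theorem \ref{thm:cube} for
\[
g(S)=\Pr(f_S\text{ is good}\mid S,\mathbf Z).
\]

Let $|J|\le K$ and let $P_J\in\mathcal P$ be the empirical distribution of $(Z_i)_{i\notin J}$. Since $1-e^{-\theta}=p$, in a trial on the random set $S\setminus J$ the indices outside $J$ have independent Poisson$(\theta)$ multiplicities. The length of the list is Poisson with mean $\theta(N-|J|)\ge n$, so it is at least $n$ with probability at least $\frac12$. Given the length, the entries are i.i.d.\ from $P_J$. By the guarantee of $\mathcal A$ for $P_J$, the result $f$ satisfies $R_{P_J}(f)\le R_{P_J}(f^*)+\eps$ with probability at least $\beta/2$. In that case
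\[
\widehat R(f)\le\widehat R(f^*)+\eps+K/N\le b+3\xi v,
\]
so $f$ is good or deceptive. The law of $S\setminus J$ is the law of $S$ conditioned on $S\cap J=\emptyset$, and this event has probability at least $(1-p)^K\ge e^{-K}$. By \eqref{eq:pop}, $f$ is deceptive with probability at most $e^{-K}\le\beta/4$. Hence $\E[g(S\setminus J)]\ge\beta/4=\gamma$.

Theorem \ref{thm:cube} now bounds the probability that no trial is good by
\[
\E\big[(1-G(T))^{\lceil e^K\rceil}\big]\le\E[\exp(-e^KG(T))]\le\delta/4 .
\]
By \eqref{eq:chernoff}, the learner gives up with probability at most $e^{-K}$. Also by \eqref{eq:chernoff}, a good predictor has validation loss at most $b+8\xi v$, and a predictor with risk above $b+9\xi v$ has validation loss above $b+8\xi v$, each except with probability $e^{-3K}$. A union bound over the trials costs at most $e^{-K}$. Altogether the excess risk exceeds $\eps+9\xi v$ with probability at most $\delta/4+5e^{-K}\le\delta$.
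\end{proof}

The new learner uses $\mathcal A$ as a black box and returns one of its outputs. The same holds for the transformations below. They therefore remain valid if all learners are required to be proper.

\section{High-Probability Implies In-Expectation}
We could obtain an in-expectation statement by setting $\delta$ to about $\xi v$ in Theorem \ref{thm:boost}. In the realizable case this would introduce powers of $\ln\frac1\eps$. We avoid them by using several accuracies at once.

\begin{theorem}\label{thm:toexp}
For every distribution-free problem, all $\eps>0$ and all $\beta,\eta,\xi\in(0,\frac12]$,
\[
\bar m(\eps+\xi v)\le(1+\eta)\,m(\eps,1-\beta)+\frac1v\Big(\frac1{\beta\eta\xi}\Big)^{C\ln(1/\xi)/\eta}.
\]
\end{theorem}

\begin{proof}
Again let $\eps<1$. After rescaling $\xi$ it suffices to reach accuracy $\eps+22\xi v$. A learner that attains $m(\eps,1-\beta)$ is also valid at the accuracy $\eps_j=\eps+(2^j-1)v$, whose unit of slack is $2^jv$. We boost it by Theorem \ref{thm:boost} with $\eps_j$ and $\delta_j=\xi4^{-j}$, always on the same training sample. We do so for $j=0,1,\dots$ up to the first $j$ with $\eps_j\ge1$. This gives predictors $f^{(j)}$ with
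\[
\Pr\big(X_{f^{(j)}}>\eps_j+\xi2^jv\big)\le\xi4^{-j},
\]
and for the last index the event is empty. For $a\ge1$ we have $2^{-j}(\ln(4^j/\xi))^a\le2^{-j}((1+2j)/\xi)^a\le(4a/\xi)^a$. So the additive terms of all runs are bounded by a single term of the claimed form.

Let $j_0$ be the first index whose run succeeds. Then $\Pr(j_0=j)\le\xi4^{1-j}$ for $j\ge1$, and
\[
\E\big[X_{f^{(j_0)}}+j_0\xi v\big]\le\eps+\xi v+\sum_{j\ge1}\xi4^{1-j}2^{j+1}v=\eps+9\xi v .
\]
Let $\widehat R$ be the average loss on $k=\lceil1/(\xi^2v)\rceil$ fresh examples. We return the predictor $\hat f$ that minimizes $\widehat R(f^{(j)})+j\xi v$. Since $1-e^{-\xi}\ge\xi(1-\xi)$, every fixed $f$ satisfies $\E\exp\big(\xi k((1-\xi)R_P(f)-\widehat R(f))\big)\le1$. Hence
\[
\Delta=\max_j\big[(1-\xi)R_P(f^{(j)})-\widehat R(f^{(j)})-j\xi v\big]
\]
satisfies $\E e^{\xi k\Delta}\le\sum_{j\ge0}e^{-j}\le e$, and so $\E\Delta\le1/(\xi k)\le\xi v$. The index $j_0$ is independent of the fresh examples. Therefore
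\[
(1-\xi)\,\E R_P(\hat f)\le\E\big[\widehat R(f^{(j_0)})+j_0\xi v+\Delta\big]\le R_P^*+\eps+10\xi v .
\]
With $\frac1{1-\xi}\le1+2\xi\le2$ and $R_P^*+\eps\le v$ we conclude that $\E X_{\hat f}\le\eps+22\xi v$.
\end{proof}

In the realizable case the choice $\xi=\eta$ gives \eqref{eq:intro2}.

\paragraph{Statistical Learning Example}
Suppose that, in a realizable problem, a learner reaches risk $d/n$ from $n$ examples with probability $\frac12$. Theorem \ref{thm:toexp} gives expected risk $(1+\eta)d/n$ from $(1+\eta+C_\eta/d)n$ examples, where $C_\eta$ depends only on $\eta$. The rate is preserved. As $d\to\infty$ the leading constant is preserved too, uniformly in $n$.

\section{In-Expectation Implies High-Probability}
Markov's inequality loses almost nothing in the accuracy if we only ask for a small success probability. By Theorem \ref{thm:boost}, that is all we need.

\begin{theorem}\label{thm:tohp}
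For every distribution-free problem, all $\eps>0$ and all $\delta,\eta,\xi\in(0,\frac12]$,
\[
m(\eps+\xi v,\delta)\le(1+\eta)\,\bar m(\eps)+\frac1v\Big(\frac{\ln(1/\delta)}{\eta\xi}\Big)^{C\ln(1/\xi)/\eta}.
\]
\end{theorem}

\begin{proof}
If $\E X_{f_n}\le\eps$, the non-negative variable $R_P(f_n)$ has expectation at most $b=R_P^*+\eps\le v$. Hence
\[
\Pr(X_{f_n}>\eps+\xi v)\le\frac b{b+\xi v}\le1-\frac\xi2 .
\]
Apply Theorem \ref{thm:boost} with $\beta=\xi/2$ and accuracy $\eps+\xi v$, whose unit of slack is $(1+\xi)v$. The resulting accuracy is at most $\eps+3\xi v$. It remains to divide $\xi$ by $3$.
\end{proof}

In the realizable case the choice $\xi=\eta$ gives \eqref{eq:intro1}. The two directions together show that the limiting learning curve does not depend on the type of guarantee.

\begin{corollary}\label{cor:sharp}
Consider distribution-free problems indexed by a size parameter $d\to\infty$. Assume that $\bar m_d(\eps)/d$ converges to a finite limit $\Lambda(\eps)$ for $\eps\in(0,1)$. If $\exp(-d^{o(1)})\le\delta_d\le1-d^{-o(1)}$, then
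\[
m_d(\eps,\delta_d)/d\to\Lambda(\eps)
\]
at every continuity point $\eps$ of $\Lambda$.
\end{corollary}

\begin{proof}
Fix small $\eta$ and $\xi$. Use Theorem \ref{thm:tohp} with $\delta=\min\{\delta_d,\frac12\}$ and Theorem \ref{thm:toexp} with $\beta=\min\{1-\delta_d,\frac12\}$. Since $v\le2$, they give
\[
m_d(\eps,\delta_d)\le(1+\eta)\bar m_d(\eps-2\xi)+d^{o(1)},\qquad
\bar m_d(\eps+2\xi)\le(1+\eta)m_d(\eps,\delta_d)+d^{o(1)}.
\]
Divide by $d$, let $d\to\infty$, and then let $\eta,\xi\to0$.
\end{proof}

\paragraph{Unbounded Losses and the Witness Condition}
Consider a realizable problem with an unbounded loss $l\ge0$. Like \citet{mey}, we can use the $(u,c)$-witness condition of \citet{gm}. Here it reads $\E[l(f,Z)\mathbf 1\{l(f,Z)\le u\}]\ge cR_P(f)$, and it implies $R_P(f)\le\frac1c\E\min\{l(f,Z),u\}$. A guarantee of accuracy $\eps$ for $l$ gives a guarantee of accuracy $\eps/u$ for the bounded loss $\min\{l,u\}/u$, to which Theorems \ref{thm:toexp} and \ref{thm:tohp} apply. Both transformations thus work with the additive terms of \eqref{eq:intro1} and \eqref{eq:intro2} multiplied by $u$. They reach accuracy $(1+\eta)\eps/c$ for every $P$ under which the possible outputs of the given learner satisfy the condition.

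\paragraph{The Exponent Is Optimal}
One might hope to replace the additive term in \eqref{eq:intro1} by $C_\eta\ln(1/\delta)/\eps$. The next theorem rules this out. Its construction combines a random hypergraph, in the spirit of the random clauses of \citet{bkk}, with the secret sharing scheme of \citet{isn}.

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,\frac1{600}]$ and $\eps\in(0,\frac14]$. For every sufficiently small $\delta$ there are a realizable problem, with finite $\mathcal X$ and $\mathcal Y$, and an integer $n$ such that
\[
\bar m(\eps)\le n,\qquad m((1+\eta)\eps,\delta)>(1+2\eta)n,\qquad \eta n\ge\frac1\eps\Big(\ln\frac1\delta\Big)^{\ln(1/\eta)/(200\eta)} .
\]
\end{theorem}

\begin{proof}
Let $L=\ln\frac1\delta$. Asymptotic notation refers to $L\to\infty$ with $\eta$ and $\eps$ fixed. Put $\kappa=6\eta$ and
\[
r=\big\lceil L^{\ln(1/\eta)/(190\eta)}\big\rceil,\quad
n=\Big\lfloor\frac{(1-5\eta)r}{2\eps}\Big\rfloor,\quad
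N=r^2,\quad
k=\Big\lceil\frac{10\ln r}{\ln(1/\eta)}\Big\rceil,\quad
r_0=\lceil(1-2\kappa)r\rceil .
\]
The third claim holds for large $L$. Since $4\kappa\le\sqrt\eta$, we have $(4\kappa)^k\le r^{-5}$.

\medskip\noindent\emph{Step 1: A hypergraph.}
For $\mathbf p\in[0,1]^N$ let $T_{\mathbf p}$ contain each $i\in[N]$ independently with probability $p_i$. Call $\mathbf p$ \emph{spread} if $\sum p_i\ge(1-\kappa)r$ and $\sum p_i^2\le2\kappa r$. We claim that there is a family $\mathcal H$ of $k$-subsets of $[N]$, called edges, with two properties.
\begin{itemize}
\item[(i)] Uniformly over spread $\mathbf p$, the probability $e_{\mathcal H}(\mathbf p)$ that $T_{\mathbf p}$ contains no edge is $o(1)$.
\item[(ii)] A uniformly random $r$-subset of $[N]$ contains no edge with probability at least $e^{-o(L)}$.
\end{itemize}
Let each $k$-set be an edge independently with probability $\pi=\ln r/\binom{r_0}k$. Fix a spread $\mathbf p$ and let $T_1,\dots,T_t$ be $t=r^4$ independent copies of $T_{\mathbf p}$. By \eqref{eq:chernoff}, $\Pr(|T_1\cap T_2|>3\kappa r)\le e^{-\kappa r/6}$. Call a set $T$ \emph{typical} if $|T|\ge r_0$ and $\Pr(|T\cap T_{\mathbf p}|>3\kappa r)\le e^{-\kappa r/12}$. By \eqref{eq:chernoff} and Markov's inequality, $T_j$ is typical with probability $1-o(1)$. Call $T_j$ \emph{fresh} if it is typical and meets every earlier typical $T_i$ in at most $3\kappa r$ points. Whatever the earlier sets are, $T_j$ is fresh with conditional probability $1-o(1)$.

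A fresh set has at least $(1-t(4\kappa)^k)\binom{r_0}k\ge\frac12\binom{r_0}k$ subsets of size $k$ that lie in no earlier fresh set. If $W$ is the number of fresh sets, it follows that
\[
\E_{\mathcal H}\big[e_{\mathcal H}(\mathbf p)^t\big]=\Pr(\text{no $T_j$ contains an edge})\le\E\big[r^{-W/2}\big]\le\zeta_r^{\,t},
\]
where $\zeta_r=r^{-1/2}+o(1)$ does not depend on $\mathbf p$. So $e_{\mathcal H}(\mathbf p)\le3\zeta_r$ except with probability $3^{-t}$. Divide $[0,1]^N$ into $r^{3N}$ cubes of side $r^{-3}$, and choose a spread vector in each cube that contains one. Within a cube the laws of $T_{\mathbf p}$ differ by at most $1/r$ in total variation. By a union bound, (i) holds with the bound $3\zeta_r+1/r$, except with probability $e^{-r^3}$.

The probability in (ii) has expectation $(1-\pi)^{\binom rk}\ge e^{-L_0}$, where
\[
L_0=2\pi\binom rk\le2e^{3\kappa k}\ln r=O\big(r^{180\eta/\ln(1/\eta)}\ln r\big)=o(L).
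\]
Since $e^{-r^3}\le\frac12e^{-L_0}$, some $\mathcal H$ satisfies (i) and also (ii) with the bound $\frac12e^{-L_0}$.

\medskip\noindent\emph{Step 2: The learning problem.}
Let $\mathcal X=\{0\}\cup[N]$. A hypothesis is specified by two vectors $\sigma,\tau\in\mathbb F_2^N$ and a collection of \emph{shares}. For every edge $e\in\mathcal H$ there are shares $(w_{e,i})_{i\in e}$ in $\mathbb F_2^N$ that sum to $\sigma$. For every $r$-subset $e$ of $[N]$ there are shares $(w_{e,i})_{i\in e}$ in $\mathbb F_2^{2N}$ that sum to $(\sigma,\tau)$. The response at $i\in[N]$ consists of the bits $\sigma_i,\tau_i$ and all shares $w_{e,i}$ with $e\ni i$. The response at $0$ is the same for all hypotheses. The loss charges $\kappa$ for a wrong first bit and $1-\kappa$ for a wrong second bit, and it ignores the shares. Below, $T\subseteq[N]$ is the set of non-zero points in the sample.

\medskip\noindent\emph{Step 3: The in-expectation upper bound.}
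Our learner memorizes the sample. It recovers $\sigma$ if $T$ contains an edge, and both $\sigma$ and $\tau$ if $|T|\ge r$. It guesses all remaining bits. Its expected loss at an unseen point of $[N]$ is $\frac12\vartheta(T)$. Here $\vartheta(T)=0$ if $|T|\ge r$, $\vartheta(T)=1-\kappa$ if $|T|<r$ and $T$ contains an edge, and $\vartheta(T)=1$ otherwise.

Let the learner use a Poisson number of examples with mean $\nu=(1-\frac{11}2\eta)r/(2\eps)$. This number exceeds $n$ with probability $o(1)$, so capping it at $n$ adds $o(1)$ to the expected risk. Put $\nu_i=\nu P(x=i)$. Then $T$ has the law of $T_{\mathbf p}$ with $p_i=1-e^{-\nu_i}$. The variable $Y=\sum_{i\in[N]\setminus T}\nu_i$ has variance at most $\sum\nu_i^2e^{-\nu_i}\le\nu$. The expected risk is therefore
\[
\frac{\E[\vartheta(T)Y]}{2\nu}\le\frac{\E\vartheta(T)\cdot\E Y+\sqrt\nu}{2\nu}.
\]
With $a=\sum p_i\le\nu=O(r)$ we have
\[
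\E Y=\sum_i(1-p_i)\ln\frac1{1-p_i}\le a-\frac12\sum_ip_i^2 .
\]
There are three cases. If $a\ge r+r^{2/3}$, then $\E\vartheta(T)=o(1)$ by \eqref{eq:chernoff}. If $a<r+r^{2/3}$ and $\mathbf p$ is not spread, then $\E Y\le(1-\kappa)r+r^{2/3}$. If $a<r+r^{2/3}$ and $\mathbf p$ is spread, then $\E\vartheta(T)\le1-\kappa+o(1)$ by (i). In each case $\E\vartheta(T)\cdot\E Y\le(1-6\eta+o(1))r$, uniformly in $P$. For large $L$ the expected risk is thus below $\eps$, and $\bar m(\eps)\le n$.

\medskip\noindent\emph{Step 4: The high-probability lower bound.}
Spread mass $2(1+2\eta)\eps$ uniformly over $[N]$, put the rest on $0$, and choose the hypothesis uniformly at random. Consider any learner with at most $(1+2\eta)n$ examples. The expected number of non-zero points drawn is at most $(1+2\eta)^2(1-5\eta)r\le(1-\eta)r$, so $|T|<r$ with probability $1-o(1)$. Given its size, $T$ is uniformly distributed. By (ii), with probability at least $e^{-o(L)}$ we have $|T|<r$ and $T$ contains no edge.

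For such a $T$, at least one share of every $e$ is missing. The observed shares are then independent of $(\sigma,\tau)$, so the unseen bits are independent and uniform given the sample. By the law of large numbers the risk is at least $(1+2\eta-o(1))\eps>(1+\eta)\eps$ with conditional probability $1-o(1)$. The failure probability, averaged over the hypothesis, is therefore at least $e^{-o(L)}>\delta$. Hence it exceeds $\delta$ for some hypothesis.
\end{proof}

Theorems \ref{thm:tohp} and \ref{thm:lower} determine the worst-case price of a transformation that is lossless up to a factor $1+\eta$ in realizable problems. As $\delta\to0$, it is an additive term of $\eps^{-1}(\ln\frac1\delta)^{\Theta(\eta^{-1}\ln\eta^{-1})}$ examples. Choosing $\eta$ with $200\eta/\ln(1/\eta)\le\zeta$ also shows that a constant factor can be lost at $\delta=\exp(-n^\zeta)$, for every fixed $\zeta>0$. We have not determined the optimal additive term in the agnostic case, nor the least number of calls to the given learner.

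\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2023a)]{oig}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. In \emph{COLT}, 2023.

\bibitem[Aden-Ali et~al.(2023b)]{acsz}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem[Asilis et~al.(2024)]{asilis}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng. Regularization and optimal multiclass learning. In \emph{COLT}, 2024.

\bibitem[Bourgain et~al.(2014)]{bkk}
J.~Bourgain, J.~Kahn, and G.~Kalai. Influential coalitions for Boolean functions. arXiv:1409.3033, 2014.

\bibitem[Diaconis and Saloff-Coste(1996)]{dsc}
P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6(3):695--750, 1996.

\bibitem[Dughmi et~al.(2025)]{dky}
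S.~Dughmi, Y.~H. Kalayci, and G.~York. Is transductive learning equivalent to PAC learning? In \emph{ALT}, 2025. arXiv:2405.05190.

\bibitem[Falik and Samorodnitsky(2007)]{fs}
D.~Falik and A.~Samorodnitsky. Edge-isoperimetric inequalities and influences. \emph{Combinatorics, Probability and Computing}, 16(5):693--712, 2007.

\bibitem[Friedgut(1998)]{friedgut}
E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18(1):27--35, 1998.

\bibitem[Gr\"unwald and Mehta(2020)]{gm}
P.~D. Gr\"unwald and N.~A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Hanneke(2016)]{hanneke}
S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Haussler et~al.(1991)]{hklw}
D.~Haussler, M.~Kearns, N.~Littlestone, and M.~K. Warmuth. Equivalence of models for polynomial learnability. \emph{Information and Computation}, 95(2):129--161, 1991.

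\bibitem[Ito et~al.(1987)]{isn}
M.~Ito, A.~Saito, and T.~Nishizeki. Secret sharing scheme realizing general access structure. In \emph{IEEE Globecom}, 1987.

\bibitem[Kahn et~al.(1988)]{kkl}
J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean functions. In \emph{FOCS}, 1988.

\bibitem[Lifshitz(2020)]{lifshitz}
N.~Lifshitz. Hypergraph removal lemmas via robust sharp threshold theorems. \emph{Discrete Analysis}, 2020. arXiv:1804.00328.

\bibitem[Mathiasen et~al.(2026)]{mqz}
M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem[Mey(2020)]{mey}
A.~Mey. A note on high-probability versus in-expectation guarantees of generalization bounds in machine learning. arXiv preprint, October 2020.

\bibitem[Rothaus(1981)]{rothaus}
O.~S. Rothaus. Logarithmic Sobolev inequalities and the spectrum of Schr\"odinger operators. \emph{Journal of Functional Analysis}, 42(1):110--120, 1981.

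\end{thebibliography}

\end{document}
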